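# An Exponential Width Barrier for Gradient Descent from Small Weights on Orthogonal Classes of Unequal Strength, and Its Absence for Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ReLU network with one hidden layer of $H$ neurons and no hidden biases is trained with the cross entropy loss on $C$ classes. The classes sit at orthogonal vectors, whose lengths we call their strengths. We prove that gradient descent from sufficiently small Gaussian weights can switch off whole classes permanently. If half of the classes are weaker than the rest by a fixed factor, that half is lost with high probability unless $H$ is exponential in $C$. Exponential width is also enough to lose no class. If the strengths follow a power law, only $O(\log H)$ classes are kept. These conclusions persist on an open set of linearly separable data. For exactly orthogonal data with two equally common strengths, the initial weights need only be smaller than $H^{-1/2}$ by a polylogarithmic factor. In contrast, alternating minimization with sufficiently weak regularization classifies all the orthogonal classes correctly with high probability, using $O(\log C)$ neurons and Gaussian initial weights of any size.

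**Keywords:** multi-class classification, ReLU networks, gradient descent, small initialization, width lower bound, alternating minimization.

**AMS subject classifications:** 68T07, 65K10, 90C26.

## 1 Introduction

A brain wave classifier becomes more useful with each additional thought that it can recognize. Sheen [15] trained small ReLU networks for this task by alternating minimization (AM), which minimizes the objective exactly in one weight at a time. The comparison was a standard network trained by stochastic gradient descent. The two methods were about equally accurate on two or three thoughts. On four thoughts, the gradient trained network fell to between 70% and 80%, close to the score of a classifier that has merged two classes. The AM trained network scored between 80% and 96%.

This observation raises a basic question. Can the number of classes obstruct gradient training on easy data, and does AM avoid the obstruction? We answer both parts affirmatively for orthogonal classes. Such data are linearly separable, and $O(\log C)$ random neurons already give features that separate them.

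The obstruction comes from the softmax function, which makes the classes compete inside each neuron while the weights are small. A class that loses in every neuron sends no gradient to the hidden layer afterwards. Adding neurons helps very little, because nearly all of them choose among the same strong classes.

Our contributions are: 1) *a description of the outcome of gradient descent (GD) from vanishingly small weights, on orthogonal classes and on an adjacent open set of data, as one independent draw of a class per neuron*, 2) *an exponentially small bound on the chance that a weak class is drawn, which gives an exponential lower bound on the width*, 3) *a version for exactly orthogonal data with an explicit initial scale, which covers Glorot initialization [9] in a range of widths*, 4) *a proof that weakly regularized AM succeeds at logarithmic width, with standard or low rank weights.*

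The early alignment of small neurons, on which we build, was identified by Maennel, Bousquet and Gelly [10]. For two orthogonally separable classes, it leads to successful training [11, 13]. For scalar regression on $n$ orthogonal inputs, the analysis in [2] uses a width exponential in $n$, but Dana, Bach and Pillaud-Vivien [5] showed that $O(\log n)$ neurons suffice for convergence. The closest work is by Min, Zhu and Vidal [12]. They prove neural collapse for multi-class gradient flow on orthogonally separable data, assuming that the initialization supplies each class with a neuron in its region of attraction. We estimate the probabilities of these regions, and find that an assumption of this kind can require exponentially many random neurons.

Other failures of training are known. Boursier and Flammarion [1] built a regression example in which early alignment defeats even an infinitely wide network. In minority collapse [8], rare classes merge at the global minimum of a norm constrained model. In our setting the classes are balanced, and for weak regularization the global minimum classifies all of them correctly. To our knowledge, no width lower bound exponential in the number of classes was known.

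Section 2 defines the model and proves the results, first for GD and then for AM. Section 3 compares the methods on several strength profiles. Section 4 discusses the scope of the results.

## 2 Neural Network Training and Loss of Classes

### 2.1 Multi-class Classification Model

Let $x_{c,m}\in\mathbb R^D$ be sample $m=1,\dots,M$ of class $c=1,\dots,C$, where $D\ge C\ge2$. As in [15], the standard network is
$$z(x)=b+W\varphi(Ux),\qquad p_k(x)=\frac{e^{z_k(x)}}{\sum_j e^{z_j(x)}},\tag{2.1}$$
with $W\in\mathbb R^{C\times H}$, $U\in\mathbb R^{H\times D}$ and $\varphi(y)=y^+=\max(y,0)$. The low rank network has $U=RP$, with $R\in\mathbb R^{H\times J}$ and $P\in\mathbb R^{J\times D}$. Writing $\Theta$ for all the parameters, the objective is
$$F=-\frac1M\sum_{c,m}\log p_c(x_{c,m})+\frac\lambda2\|\Theta\|^2 .\tag{2.2}$$

The data are called *orthogonal* if
$$x_{c,m}=s_ca_c,\qquad a_1,\dots,a_C\ \text{orthonormal},\qquad 0<s_c\le1 .\tag{2.3}$$
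The number $s_c$ is the *strength* of class $c$.

GD means gradient descent on (2.2) for the standard network, with $\varphi'(0)=0$. Its step size and regularization satisfy $0<\eta\le1/4$ and $0\le\eta\lambda\le1/2$. It starts from $b=0$, with $(U,W)$ equal to $\alpha$ times an array of independent standard normal variables.

A neuron consists of a row $u$ of $U$ and the matching column $w$ of $W$. It is *active* on $x$ if $u\cdot x>0$. A class is *lost* if, from some step on, no neuron is active on any of its samples. Otherwise it is *kept*. All samples of lost classes produce the same output $b$, so eventually
$$\text{training accuracy}\le\frac{1+\text{number of kept classes}}{C}.\tag{2.4}$$

### 2.2 Gradient Descent and Competition among Classes

Put $\beta=1-\eta\lambda$ and $\tau=\eta/\beta$, so that $\eta\le\tau\le1/2$. Divide the weights of each neuron at step $t$ by $\alpha\beta^t$. In these rescaled variables, one step of GD reads
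$$\begin{aligned}u'&=u+\frac\tau M\sum_{c,m}\mathbf 1[u\cdot x_{c,m}>0]\,\big(w_c-w\cdot p(x_{c,m})\big)\,x_{c,m},\\ w'&=w+\frac\tau M\sum_{c,m}(u\cdot x_{c,m})^+\big(e_c-p(x_{c,m})\big),\\ b'&=\beta b+\frac\eta M\sum_{c,m}\big(e_c-p(x_{c,m})\big).\end{aligned}\tag{2.5}$$
Here $e_c$ is a coordinate vector of $\mathbb R^C$, and $z(x)=b+\alpha^2\beta^{2t}\sum w\,(u\cdot x)^+$, summed over the neurons.

Set $\alpha=0$ in these equations. Then $b$ stays zero, every probability equals $1/C$, and the neurons decouple. Let $\Pi$ be the orthogonal projection of $\mathbb R^C$ onto the vectors of zero sum. For orthogonal data, the variables $u_c=u\cdot a_c$ and $v=\Pi w$ obey
$$u_c'=u_c+\tau s_c\mathbf 1[u_c>0]\,v_c,\qquad v_c'=v_c+\tau(s_cu_c^+-g),\qquad g=\frac1C\sum_ks_ku_k^+ .\tag{2.6}$$
When discussing (2.6), we write $u$ for $(u_1,\dots,u_C)$. The term $g\ge0$ is an inhibition shared by all classes.

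**Proposition 2.1.** *Almost surely, no $u_c(t)$ in (2.6) is ever zero, and one of the following holds for all large $t$.*

*(a) All $u_c(t)$ are negative, and the state is constant.*

*(b) There is a fixed class $c$ with $u_c(t)>0$, such that $u_k(t)<0$ and $v_k(t)<v_c(t)$ for all $k\ne c$. The state is $O((1+\tau\mu)^t)$, where $\mu=s_c\sqrt{1-1/C}$.*

Proof: Let $I=\{c:u_c>0\}$ and $S_I=\operatorname{diag}(s_c\mathbf 1[c\in I])$. A step of (2.6) applies the map $\mathrm{Id}+\tau L_I$, where
$$L_I(u,v)=(S_Iv,\ \Pi S_Iu).$$
On $\mathbb R^C\times\Pi\mathbb R^C$, the operator $L_I$ is symmetric with norm at most one. Hence $\mathrm{Id}+\tau L_I$ is positive definite. Each step is thus invertible and linear on each of finitely many pieces, so the state has a density at every time. Almost surely, it never meets any of a given finite family of proper subspaces. In particular, no $u_c(t)$ vanishes.

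The set $I$ can only shrink, so it is eventually constant. If it is then empty, (a) holds. Otherwise let $\mu>0$ be the largest eigenvalue of $L_I$. Almost surely the state is not orthogonal to the corresponding eigenspace. After division by $(1+\tau\mu)^t$, it therefore converges to an eigenvector
$$(q,\ \Pi S_Iq/\mu).$$
The vector $q$ is nonzero, nonnegative and supported on $I$. It is an eigenvector for the largest eigenvalue $\mu^2$ of
$$\Gamma=\big(s_cs_k(\delta_{ck}-1/C)\big)_{c,k\in I}.$$

All entries of $\mathrm{Id}-\Gamma$ are positive. By the Perron–Frobenius theorem, the *smallest* eigenvalue of $\Gamma$ is simple and has a strictly positive eigenvector. If $|I|\ge2$, then $q$ is orthogonal to that eigenvector, which is impossible. Thus $I=\{c\}$ and $\mu^2=s_c^2(1-1/C)$. The limiting direction of $v$ is $\Pi e_c$, which gives (b). □

In case (b) we say that the neuron *selects* class $c$, and we denote the probability of this by $\pi_c$. Let $\pi_0$ be the probability of case (a). Different neurons select independently. The next theorem shows that these selections decide the entire course of training.

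**Theorem 2.1.** *Fix orthogonal data, $H$, $\eta$, $\lambda$ and $\delta>0$. There is $\varepsilon_0>0$ with the following property. Suppose that $0<\alpha\le\varepsilon_0$ and that the training samples satisfy*
$$\|x_{c,m}-s_ca_c\|\le\varepsilon_0,\qquad x_{c,m}\cdot x_{k,m'}\le0\quad(c\ne k).\tag{2.7}$$
*Then, with probability at least $1-\delta$, from some step of GD on, each neuron is active exactly on the samples of the class that it selects in (2.6), or on no sample if it selects none. In particular, the kept classes are exactly the selected ones.*

Proof: Fix a Gaussian array for which Proposition 2.1 holds for all neurons. Let $T$ be a time by which each has reached case (a) or (b). The update (2.5) is continuous in $\alpha$, the data and the state, wherever no $u\cdot x_{c,m}$ vanishes. So for small $\alpha$ and data close to (2.3), the strict inequalities of Proposition 2.1 hold for GD at step $T$, with $u\cdot x_{c,m}$ in place of $u_c$. The allowed radius is almost surely positive. Choose $\varepsilon_0$ so that it is allowed with probability at least $1-\delta$, and so that samples of the same class have positive inner products.

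It remains to show that the inequalities persist. This is a discrete form of the invariance used in [12]. A neuron that is active on no sample is unchanged by (2.5). Suppose a neuron is active exactly on class $c$, and $w_c$ is its largest output weight. Then $w'-w$ is a nonnegative combination of vectors $e_c-p$, so $w_c$ remains largest. Also $w_c-w\cdot p\ge0$, so $u'-u$ is a nonnegative combination of samples of class $c$. This cannot lower $u\cdot x$ within class $c$. By (2.7), it cannot raise $u\cdot x$ in any other class. Induction completes the proof. □

The data sets satisfying (2.7) include an open set of linearly separable ones. Indeed, for small $\varepsilon>0$, the vectors $s_ca_c-\varepsilon\sum_ka_k$ are linearly independent and have strictly negative inner products. The proof also applies to mini-batches containing equally many samples from each class, since these give the same limit (2.6).

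### 2.3 Exponential Width Barrier

We now estimate the selection probabilities. The main tool is that the growth rate of a neuron never decreases. A neuron that once grows faster than a weak class could sustain can therefore never select that class.

Put $\theta_t=(u^+(t),v(t))$ and $N_t=\|\theta_t\|_2$, which is almost surely positive. Let $I_0$ be the initial active set, and consider the closed convex cone
$$\mathcal K=\{(y,v)\in\mathbb R^C\times\Pi\mathbb R^C:\ y\ge0,\ \ y_c=0\text{ for }c\notin I_0\}.$$
Write $L=L_{\{1,\dots,C\}}$, and let $\Phi(\theta)$ be the projection of $(\mathrm{Id}+\tau L)\theta$ onto $\mathcal K$. Iterating $\Phi$ is a cone projected power method, as in [6].

**Proposition 2.2.** *The system (2.6) satisfies $\theta_{t+1}=\Phi(\theta_t)$, and the ratios $N_{t+1}/N_t$ are nondecreasing.*

Proof: The projection takes the positive part of $y_c$ for $c\in I_0$ and sets the other $y_c$ to zero. We only need to check that it does not revive a class that has become inactive. At the step when $c$ becomes inactive, $u_c>0\ge u_c+\tau s_cv_c$. Hence
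$$v_c'\le v_c+\tau s_cu_c\le(1-\tau^2s_c^2)\,v_c<0 .$$
Afterwards $v_c$ cannot increase, so $(\tau s_cv_c)^+=0$, as required.

The residual of a projection onto a closed convex cone is orthogonal to the projection, and has nonpositive inner product with every point of the cone. Since $L$ is symmetric,
$$N_{t+1}^2=\langle\theta_{t+1},(\mathrm{Id}+\tau L)\theta_t\rangle=\langle(\mathrm{Id}+\tau L)\theta_{t+1},\theta_t\rangle\le\langle\theta_{t+2},\theta_t\rangle\le N_{t+2}N_t .\qquad\square$$

From now on, $A,A_1,A_2,\dots$ denote constants that depend only on a gap parameter $\gamma$.

**Proposition 2.3.** *Let $0<\gamma<1$ and $s>0$. Suppose that at least $K\ge1$ classes have strength at least $s$, and put $r=(1-\gamma)s$. With probability at least $1-Ae^{-K/A}$,*
$$N_t\ge\sqrt{K/A}\,(1+\tau r)^t\qquad\text{for all }t\ge0.\tag{2.8}$$

Proof: Fix $K$ classes of strength at least $s$. Call one of them *favored* if
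$$u_c(0)\ge16/\gamma+3,\qquad |w_c(0)|\le1 .$$
These events are independent, with a common probability $p_\gamma>0$. By Chernoff bounds and $K\le C$, the following all hold outside an event of probability $Ae^{-K/A}$:

- $N_0\le2\sqrt C$;
- at least $C/4$ classes are initially inactive;
- the mean of the entries of $w(0)$ lies in $[-1,1]$;
- at least $p_\gamma K/2$ classes are favored.

Let $t_1\le\infty$ be the first $t$ with $N_{t+1}>(1+\tau r)N_t$. For $t\le t_1$ we have $N_t\le2\sqrt C(1+\tau r)^t$.

We first bound the accumulated inhibition $G_t=\tau\sum_{i<t}g(i)$. Every initially inactive class has $v_c(t)=v_c(0)-G_t$. Therefore $G_t\sqrt C/2\le N_t+N_0$, and
$$G_t\le8(1+\tau r)^t\qquad(t\le t_1).$$
With $\rho=(1+\tau s)^{-1}$, summation by parts gives, for $t\le t_1$,
$$\tau\sum_{i<t}g(i)\rho^{i+1}=G_t\rho^t+(1-\rho)\sum_{i=1}^{t-1}G_i\rho^i\le8+\frac{8s}{s-r}\le\frac{16}\gamma .\tag{2.9}$$

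Now take a favored class, and set $\xi=u_c+v_c$ and $\zeta=u_c-v_c$. Since $|v_c(0)|\le2$, we have $\xi(0)\ge16/\gamma+1$ and $\zeta(0)\ge0$. While the class is active,
$$\xi'=(1+\tau s_c)\xi-\tau g,\qquad \zeta'=(1-\tau s_c)\zeta+\tau g .$$
Thus $\zeta$ stays nonnegative. By (2.9) and $s_c\ge s$,
$$\xi(t)=(1+\tau s_c)^t\Big(\xi(0)-\tau\sum_{i<t}g(i)(1+\tau s_c)^{-i-1}\Big)\ge(1+\tau s)^t .$$
By induction, the class remains active for $t\le t_1$, with $u_c(t)\ge(1+\tau s)^t/2$. Summing squares over the favored classes proves (2.8) for $t\le t_1$. From $t_1$ on, every ratio $N_{t+1}/N_t$ exceeds $1+\tau r$ by Proposition 2.2, so (2.8) continues to hold. □

**Theorem 2.2.** *Let $0<\gamma<1$, and suppose that at least $K\ge1$ of the orthogonal classes have strength at least $s>0$. Then*
$$\pi_0+\sum_{c:\ s_c\le(1-\gamma)s}\pi_c\le Ae^{-K/A},\qquad\text{while}\qquad \pi_c\ge2^{-C-1}\ \text{ for every class }c.\tag{2.10}$$
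*Consequently, for $\alpha$ and data as in Theorem 2.1:*

*(a) GD loses every class with $s_c\le(1-\gamma)s$, with probability at least $1-\delta-AHe^{-K/A}$.*

*(b) If $H\ge2^{C+1}\log(C/\delta)$, GD loses no class, with probability at least $1-2\delta$.*

Proof: Suppose a neuron selects no class, or a class of strength at most $r=(1-\gamma)s$. By Proposition 2.1, $N_t=o((1+\tau r)^t)$, so (2.8) fails. This proves the first bound.

With probability $2^{-C-1}$, class $c$ is the only initially active class and $v_c(0)>0$. Then $u_c$ and $v_c$ increase forever, and $c$ is selected. This proves the second bound.

Statement (a) follows from Theorem 2.1 and a union bound over the neurons. For (b), the probability that some class is selected by no neuron is at most $C\exp(-H2^{-C-1})\le\delta$. □

### 2.4 Initial Weights of Explicit Size

The scale $\varepsilon_0$ in Theorem 2.1 is not explicit, because the proof waits until each neuron has at most one class left. Weak classes disappear much earlier than that.

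**Theorem 2.3.** *Let $0<\gamma<1/5$ and $0<\delta<1$. Suppose the data are exactly orthogonal, and at least $K\ge1$ classes have strength at least $1-\gamma$. Put*
$$s_*=\min_cs_c,\qquad\Lambda=\frac{C}{Ks_*}\log\frac{4CH}\delta .$$
*There is $A=A(\gamma)$ such that, if $H\alpha^2\le\Lambda^{-A}$, the following holds with probability at least $1-\delta-AHe^{-K/A}$. At every step $t\ge A\eta^{-1}\log\Lambda$ of GD, no neuron is active on any class of strength at most $1-5\gamma$.*

Proof: Call these classes weak. Let $B=\sqrt{8\log(4CH/\delta)}$. With probability at least $1-\delta$, every neuron has $\|\theta_0\|_\infty\le B$. Apply Proposition 2.3 with $s=1-\gamma$. Outside a further event of probability $A_1He^{-K/A_1}$, the limit system (2.6) of every neuron satisfies
$$N_t^2\ge(K/A_1)\big(1+\tau(1-2\gamma)\big)^{2t}.\tag{2.11}$$
We work on these events.

*Step 1: the inhibition overtakes the weak classes in (2.6).* The quantity $\max(u_c^+,v_c^+)$ grows by at most a factor $1+\tau s_c$ per step. Hence $G_t\le B((1+\tau)^t-1)$. Since $v_c(t)\ge-B-G_t$, we obtain
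$$\|\theta_t\|_\infty\le B(1+\tau)^t .$$
Summing (2.6) gives $\|v(t)\|_1\le C(B+2G_t)$, and then
$$\|\theta_t\|_1\le2C(1+\tau t)(B+G_t).$$
Combine these bounds with $N_t^2\le\|\theta_t\|_1\|\theta_t\|_\infty$ and (2.11). Because $(1+\tau(1-2\gamma))^2\ge(1+\tau)(1+\tau(1-4\gamma))$, we get
$$B+G_t\ge\frac{K\big(1+\tau(1-4\gamma)\big)^t}{2A_1BC(1+\tau t)} .\tag{2.12}$$

Put $E_t=B(1+\tau(1-5\gamma))^t\ge1$. A weak class satisfies $u_c^+(t)\le E_t$ and $v_c(t)\le E_t-G_t$. Also
$$\frac{1+\tau(1-4\gamma)}{1+\tau(1-5\gamma)}\ge e^{\gamma\tau/2}.$$
So (2.12) provides a time $t_2\le A_2\tau^{-1}\log\Lambda$, the same for all neurons, with $B+G_t\ge5E_t/s_*$ for $t\ge t_2$. For every weak class it follows that
$$v_c(t)\le-1-2E_t/s_*\qquad(t\ge t_2).\tag{2.13}$$
Set $T=t_2+\lceil1/\tau\rceil$ and $Y=B(1+2\tau)^T$. Both $Y$ and $(1+4\tau)^T$ are at most $\Lambda^{A_3}$.

*Step 2: the true probabilities stay nearly uniform.* Let $\hat\theta_t=(\hat u^+,\hat v)$ be the rescaled state of a neuron under GD, and let $p_{ck}=p_k(s_ca_c)$. By (2.5),
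$$\hat u_c'=\hat u_c+\tau s_c\mathbf 1[\hat u_c>0]\Big(\hat v_c-\sum_kp_{ck}\hat v_k\Big),\qquad \hat v_k'=\hat v_k+\tau\Big(s_k\hat u_k^+-\sum_cs_c\hat u_c^+p_{ck}\Big).\tag{2.14}$$
Define
$$Z_t=\|b(t)\|_\infty+H\alpha^2Y^2,\qquad\varepsilon=4(1+4\tau)^TH\alpha^2Y^2 .$$
Take $A$ so large that the hypothesis on $\alpha$ gives $\varepsilon Y^2\le1/2$. We claim that, for $t\le T$ and all neurons,
$$\|\hat\theta_t\|_\infty\le B(1+2\tau)^t,\qquad Z_t\le(1+4\tau)^tZ_0,\qquad|Cp_{ck}-1|\le4Z_t\le\varepsilon .\tag{2.15}$$

The first two bounds hold at $t=0$. Suppose they hold at time $t$. Replacing each $w$ by $\Pi w$ does not change the probabilities, and makes all outputs at most $Z_t\le1/4$ in absolute value. Thus $|Cp_{ck}-1|\le e^{2Z_t}-1\le4Z_t$, which is the third bound. In particular $p_{ck}\le2/C$, so (2.14) gives the first bound at time $t+1$. Finally, (2.5) gives $\|b'\|_\infty\le\|b\|_\infty+4\tau Z_t$, and hence the second.

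*Step 3: GD follows the limit system.* We claim that
$$\|\hat\theta_{t+1}-\Phi(\hat\theta_t)\|_\infty\le\tau\varepsilon Y\qquad(t<T).\tag{2.16}$$
For the $\hat v$ coordinates, this follows from (2.14) and (2.15). For active $\hat u$ coordinates, it follows from $|\sum_kp_{ck}\hat v_k|\le\varepsilon Y$, which holds because $\hat v$ has zero sum. Initially inactive coordinates have no error.

For a class that becomes inactive later, (2.14) gives at that step
$$\hat v_c'\le\hat v_c+\tau s_c\hat u_c\le\hat v_c+\frac{\hat u_c}{\tau s_c}\le\sum_kp_{ck}\hat v_k\le\varepsilon Y .$$
Afterwards $\hat v_c$ cannot increase, so the error $(\tau s_c\hat v_c)^+$ is at most $\tau\varepsilon Y$. This proves (2.16).

The map $\Phi$ is $(1+2\tau)$-Lipschitz in the maximum norm. Summing the errors yields
$$\|\hat\theta_t-\theta_t\|_\infty\le\varepsilon Y^2\le1/2\qquad(t\le T).$$

*Step 4: conclusion.* For a weak class, $\hat u_c(t_2)\le E_{t_2}+1/2<2E_{t_2}$. For $t_2\le t<T$, (2.13) and Step 3 give
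$$\hat v_c-\sum_kp_{ck}\hat v_k\le-2E_{t_2}/s_* .$$
Each step during which the class is active therefore lowers $\hat u_c$ by at least $2\tau E_{t_2}$. The class is inactive by time $T$. By (2.14), it then stays inactive forever, whatever the later probabilities are. Since $\tau\ge\eta$, we have $T\le A\eta^{-1}\log\Lambda$ for large $A$. □

### 2.5 Alternating Minimization

A cycle of the AM method of [15] first minimizes $F$ exactly in each entry of $b$ and $W$, one entry at a time. We call this the *output pass*. The cycle then treats the hidden weights, and no update increases $F$. We use only the first output pass and this descent property, so the argument covers both the standard and the low rank network.

Say that the hidden layer *separates* the data if, for every sample $x$ and every class $k$ other than its own, some neuron is active on $x$ and inactive on all of class $k$. Such a neuron can rule out label $k$ for $x$. The next proof views the output pass as boosting with features that may abstain, in the spirit of [4, 14].

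**Proposition 2.4.** *Fix any data and any starting point whose hidden layer separates them. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, AM classifies every sample correctly from the end of its first output pass onwards.*

Proof: We show that the value of $F$ after the pass tends to zero as $\lambda\to0$. This suffices, because descent preserves the inequality $F<(\log2)/M$, which gives every true label probability above $1/2$.

Write $y(x)$ for the label of $x$. Consider the update of an output weight $\omega$ joining a feature $f\ge0$ to class $k$. A bias has $f\equiv1$. The objective is smooth and strictly convex in $\omega$, and after the update
$$\sum_{y(x)\ne k}f(x)p_k(x)-\sum_{y(x)=k}f(x)\big(1-p_k(x)\big)=-M\lambda\omega .\tag{2.17}$$

All output weights remain $O(\log(1/\lambda))$ during the pass. To see this inductively, suppose the other weights obey such a bound. If $\omega$ is a large enough multiple of $\log(1/\lambda)$, then $1-p_k(x)\le\lambda^2$ whenever $f(x)>0$, so $\partial F/\partial\omega>0$. At a large enough negative multiple, $p_k(x)\le\lambda^2$ for these samples, so $\partial F/\partial\omega<0$. The minimizer lies in between. Hence both the penalty in $F$ and the right side of (2.17) tend to zero.

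Take any sequence $\lambda\to0$. Pass to a subsequence along which each of the finitely many weight increments converges in $[-\infty,\infty]$. By descent, there is $p_*>0$ with $p_{y(x)}(x)\ge p_*$ for all samples and all stages of the pass. Call a pair $(x,j)$ with $j\ne y(x)$ *settled* at a stage if $p_j(x)\to0$ there.

A settled pair remains settled. A bounded increment changes probabilities by bounded factors, and samples with $f(x)=0$ are unaffected. If the increment tends to $+\infty$, the second sum in (2.17) tends to zero, since its samples had $p_k\ge p_*$ before the update. If it tends to $-\infty$, the first sum tends to zero, since its samples had $1-p_k\ge p_*$. In either case, (2.17) forces both sums to zero.

Now let $f(x)>0$. If $y(x)=k$, all pairs $(x,j)$ become settled. If $y(x)\ne k$, the pair $(x,k)$ becomes settled. For $j\ne k$, the ratio $p_j(x)/p_{y(x)}(x)$ is then unchanged, so $p_j(x)$ grows by at most a factor $1/p_*$. This proves that settled pairs remain settled.

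Finally, given $x$ and $k\ne y(x)$, choose a neuron active on $x$ and inactive on class $k$. When its weight to class $k$ is updated, the second sum in (2.17) is zero, so $(x,k)$ becomes settled. At the end of the pass all pairs are settled, and $F\to0$ along the subsequence. Since the original sequence was arbitrary, the claim follows. □

**Theorem 2.4.** *Let the data be orthogonal, with arbitrary strengths, and let $0<\delta<1$. Suppose $H\ge8\log(2C^2/\delta)$, and for the low rank network also $J\ge8\log(2C^2/\delta)$. Start with independent $N(0,\alpha^2)$ hidden weights, for any $\alpha>0$, and with arbitrary $(b,W)$. With probability at least $1-\delta$, there is $\lambda_0>0$, depending on the data and the start, such that AM with $0<\lambda<\lambda_0$ classifies all samples correctly from the end of its first output pass onwards.*

Proof: Fix classes $c\ne k$. In the standard network, each neuron is active on $a_c$ and inactive on $a_k$ with probability $1/4$. Separation thus fails with probability at most $C^2(3/4)^H\le\delta$.

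In the low rank network, $Pa_c$ and $Pa_k$ are independent isotropic Gaussian vectors. By the standard spherical cap bound, their angle is below $\pi/3$ with probability at most $e^{-J/8}$. Otherwise, each row of $R$ is positive on the first and negative on the second with probability at least $1/6$. Separation fails with probability at most $C^2(e^{-J/8}+e^{-H/6})\le\delta$. In both cases Proposition 2.4 applies. □

The signs used here are almost surely strict. So the same start also separates all sufficiently close data, and Proposition 2.4 applies to them too.

The threshold $\lambda_0$ is not explicit. It becomes explicit if $(b,W)$ is minimized jointly. Let $f_*$ be the smallest activation used in the separation, and let $\Theta_{\rm hid}$ denote the hidden weights. Take $b=0$, with $W_{kh}=-t$ if neuron $h$ is inactive on class $k$, and $W_{kh}=0$ otherwise. This shows that for every $t>0$,
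$$\min_{b,W}F\le C^2e^{-tf_*}+\tfrac\lambda2\big(CHt^2+\|\Theta_{\rm hid}\|^2\big).$$

## 3 Examples and Comparison

**Two strengths.** Let half of the orthogonal classes have strength $1$ and half have strength $1/2$. Apply Theorem 2.3 with $\gamma=1/10$, $K=C/2$ and $\delta=1/C$. With its constant $A$, suppose that
$$8\log(2C^3)\le H\le e^{C/(4A)},\qquad H\alpha^2\le\big(8\log(4C^2H)\big)^{-A}.\tag{3.1}$$
Run both methods on the same standard network, from the same start, with the same sufficiently small $\lambda>0$. With probability tending to one as $C\to\infty$, the eventual training accuracy of GD is at most $1/2+1/C$, and that of AM is $1$. Any other fixed ratio of strengths is handled by changing $\gamma$.

For $D=C$, Glorot initialization [9] has $\alpha^2=2/(C+H)$ in both layers. For large $C$, it satisfies (3.1) whenever
$$8\log(2C^3)\le H\le C/(\log C)^{A+1}.$$

The remaining examples concern the limit $\alpha\to0$ of Theorem 2.1, taken at fixed $C$ and $H$.

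**Power law strengths.** Let $s_c=c^{-\kappa}$ with $\kappa>0$. Take $\gamma=1/2$ and $K=\lceil A\log(AH/\delta)\rceil$. If $K\le C$, Theorem 2.2 with $s=s_K$ shows that all classes $c\ge2^{1/\kappa}K$ are lost, with probability at least $1-2\delta$. So GD keeps $O(\log(H/\delta))$ classes, however many there are.

**Evenly spread strengths.** Let the strengths be equally spaced in $[1/2,1]$, and let $\log H=o(C)$. For each fixed small $\gamma$, apply Theorem 2.2 with $s=1-\gamma$. With probability tending to one, the fraction of kept classes is at most $4\gamma+o(1)$. Hence the eventual training accuracy tends to zero in probability as $C\to\infty$.

**Equal strengths.** By symmetry, $\pi_c=(1-\pi_0)/C$, and $\pi_0$ is exponentially small by (2.10). The coupon collector theorem [7] says that $\lfloor C\log C+yC\rfloor$ uniform draws cover $C$ labels with probability tending to $\exp(-e^{-y})$. At this width, the probability that GD loses no class has the same limit.

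Table 1: Width requirements for orthogonal classes at a fixed confidence level, with $\alpha\to0$ for GD and sufficiently small $\lambda$ for AM.

| Strengths | Width GD needs to keep all classes | Width sufficient for AM to classify all |
|---|---|---|
| equal | $(1+o(1))\,C\log C$ | $O(\log C)$ |
| two levels, power law, or evenly spread | $e^{\Theta(C)}$ | $O(\log C)$ |

The effect is also present for small $C$. For any strengths, Jensen's inequality bounds the limiting expected number of lost classes:
$$\sum_c(1-\pi_c)^H\ge C(1-1/C)^H .$$
At the width $H=2(C-1)$ used in [15], this is at least $e^{-2}C$. For four equally strong classes and six neurons, at least two classes are lost with limiting probability at least $376/4096$. The training accuracy is then at most 75%.

## 4 Concluding Remarks

We proved that, from small initial weights, the number of classes can make an easy problem exponentially demanding in width for gradient descent. Weakly regularized AM fits the same orthogonal data with logarithmically many neurons. Its exact output updates use the initial features before competition can remove them, and descent preserves the resulting classification. Any descending method that first solves the output layer would share this advantage.

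The lower bounds assume small initial weights and no hidden biases. They concern orthogonal classes and nearby data satisfying (2.7), and they say nothing about the lazy regime of large weights [3]. The constants $A(\gamma)$ are large and have not been optimized. The loss of two classes is consistent with the accuracies near 75% in [15], but we have not shown that it caused them. It remains open whether the barrier persists for positively correlated classes, where the gradient of one class may reactivate another.
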